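# The cost of treating a renewable resource as a budget in machine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider makespan minimization on parallel machines where jobs can be accelerated by $k$ units of a renewable resource. The standard relaxation of this problem, due to Grigoriev, Sviridenko and Uetz, replaces the resource constraint by a budget on the total consumption. We ask how much this replacement can lose. We prove that jobs with fixed machines and fixed resource allocations, with machine loads at most $L$ and total consumption at most $kA$, always have a non-preemptive schedule of length at most $\max\{A+L,\,2A+L/2\}$. The schedule can be computed in polynomial time, and the bound is best possible whenever $L\ge 2A$. It follows that the integrality gap of the linear programming relaxation is exactly 3. The gap remains 3 if further time-aggregated resource constraints are added. We also obtain a 3-approximation algorithm for unrelated machines and $(5/2+\varepsilon)$-approximation algorithms for identical and for dedicated machines. The best published guarantees were $3.75$, $3.5+\varepsilon$ and $3+\varepsilon$, respectively. The integer version of the relaxation has a gap between 2 and $5/2$, and we show that this gap is exactly 2 if no job benefits from more than $k/3$ units.

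## 1. Introduction

In the problem $R||C_{\max}$, a set of $n$ jobs has to be distributed over $m$ unrelated machines so that the largest machine load is minimized. Lenstra, Shmoys and Tardos [14] gave a 2-approximation algorithm by rounding a linear program. Shmoys and Tardos [16] showed that a *nonrenewable* resource, that is, a budget on the total cost of the assignment, can be added without any loss in this factor.

A *renewable* resource, such as a pool of $k$ workers, is limited at every moment. Grigoriev, Sviridenko and Uetz [7] study unrelated machines with such a resource, where a job runs faster if it receives more units. Their algorithms first treat the resource as if it were nonrenewable: a schedule of length $C$ may spend $kC$ worker-hours in total. This relaxation determines a machine and an allocation for each job. Only afterwards are the jobs arranged in time.

In this paper we ask what the passage from the budget back to the renewable resource costs. Suppose that machines and allocations are fixed, that no machine has load above $L$, and that the total consumption is at most $kA$. Which makespan can be guaranteed in terms of $A$ and $L$ alone?

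The analysis of list scheduling in [7] gives $2A+L$. The following instance shows both why this bound arises and how it might be avoided. There are many machines, each with a very short job that needs slightly more than half of the resource and a long job that needs almost none. The short jobs have total length about $2A$, and no two of them can overlap. If every machine begins with its short job, the makespan is about $2A+L$. The same happens if every machine begins with its long job. But if $L\ge A$ and half of the machines use each order, the makespan drops to about $A+L$.

We prove that $A+L$ can be achieved for every instance with $L\ge 2A$, and that $2A+L/2$ can be achieved for all other instances. The first range contains exactly the case that LP rounding produces. It therefore determines the integrality gap of the relaxation.

## 2. History, related work and results

The problem with unrelated machines was introduced in [6], together with a 6.83-approximation algorithm. Kumar, Marathe, Parthasarathy and Srinivasan [13] improved the guarantee to 4 by randomized rounding. The paper [7] obtains 4 deterministically, and obtains 3.75 with a modified aggregate constraint. It also gives lower bounds of 2 and 1.75 on the gaps of its two relaxations. Its authors leave the tightness of their analysis open, and suggest that other scheduling algorithms might get more out of the same formulations.

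**Related work.** For dedicated machines, where the machine of each job is given, Grigoriev and Uetz [8] derive a $(3+\varepsilon)$-approximation algorithm. For identical machines, Kellerer [12] achieves $3.5+\varepsilon$. Jansen, Maack and Rau [10] give an asymptotic approximation scheme for identical machines, whose additive term depends on the largest processing time. If the machines are identical and the allocations are also fixed in advance, guarantees of $2+\varepsilon$ and $3/2+\varepsilon$ are due to Niemeier and Wiese [15] and to Jansen and Rau [11]. There the scheduler is free to choose the machine of each job.

Unless P=NP, no guarantee below $3/2$ is possible for unrelated, identical or dedicated machines [7,14]. For unrelated machines, Azar, Panigrahi and Vardi [1] recently excluded every constant below 2 under the Almost-Exponential Time Hypothesis.

When each machine has only one job, our question has a known answer. Steinberg's rectangle packing theorem [17] then yields a makespan of $A+\max\{A,L\}$. With several jobs per machine, the additional difficulty is that these jobs must not overlap in time.

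**Results and methodology.** Section 3 defines the problem and its relaxations. Section 4 proves the bound $\max\{A+L,\,2A+L/2\}$. For $L\ge2A$ we schedule one group of machines forward in time and the other backward. Before doing so, we give some machines a private share of the resource and rescale the rest, which prevents the two groups from colliding. For $L<2A$ we take the machines that would finish too late and move their less demanding jobs to time 0. An area count shows that these jobs fit there.

Section 5 derives the guarantees 3 and $5/2+\varepsilon$. Section 6 treats jobs that use at most a third of the resource, and proves the bound $A+\max\{A,L\}$ for them. Section 7 contains the lower bounds.

Several ingredients are borrowed. The LP rounding is that of [7], which builds on [13,16]. The machines are divided into two groups by Graham's LPT rule [5]. Charging the waiting time of a job against its own consumption goes back to Garey and Graham [4]. Reflecting a schedule so that two sparse ends overlap is a familiar device in parallel task scheduling; see, e.g., [2].

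## 3. Problem definition and relaxations

There is a set $V$ of $n$ jobs and a set $M$ of $m$ machines. If job $j$ runs on machine $i$ with $s\in\{0,\dots,k\}$ units of the resource, it takes time $p_{ijs}$. These times are positive integers and are non-increasing in $s$. A job is not interrupted and keeps its units until it ends. At any time, each machine processes at most one job and at most $k$ units are in use. We write $C^{\mathrm{OPT}}$ for the minimum makespan. The machines are *identical* if $p_{ijs}$ does not depend on $i$, and *dedicated* if each job can use only one machine.

Only the *breakpoints* $S_{ij}=\{0\}\cup\{s : p_{ijs}<p_{ij,s-1}\}$ need to be considered as allocations. For a target makespan $C$, the relaxation of [7] has variables $x_{ijs}\ge0$ with $s\in S_{ij}$, and the constraints

$$\sum_{i,s}x_{ijs}=1\qquad (j\in V),\tag{1}$$

$$\sum_{j,s}p_{ijs}\,x_{ijs}\le C\qquad (i\in M),\tag{2}$$

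$$\sum_{i,j,s}s\,p_{ijs}\,x_{ijs}\le kC,\tag{3}$$

$$x_{ijs}=0\quad\text{if }p_{ijs}>C.\tag{4}$$

Let $C^{\mathrm{LP}}$ be the smallest integer $C$ for which (1)–(4) has a solution, and let $C^{\mathrm{IP}}$ be the smallest for which it has an integer solution. Then $C^{\mathrm{LP}}\le C^{\mathrm{IP}}\le C^{\mathrm{OPT}}$. The *LP gap* and the *IP gap* are the suprema of $C^{\mathrm{OPT}}/C^{\mathrm{LP}}$ and $C^{\mathrm{OPT}}/C^{\mathrm{IP}}$ over all instances.

**Lemma 1 (Grigoriev et al. [7, Lemmas 2 and 4]).** *In polynomial time, one can compute $C^{\mathrm{LP}}$ and choose a machine and an allocation for each job such that every machine has load at most $2C^{\mathrm{LP}}$ and the total consumption is at most $kC^{\mathrm{LP}}$.*

**Aggregate constraints.** Let $w:\{0,\dots,k\}\to\mathbb R_{\ge0}$ satisfy $w(s_1)+\dots+w(s_q)\le1$ whenever $s_1+\dots+s_q\le k$, for every $q$. In bin packing such functions are called dual feasible [3]. Every schedule of length $C$ satisfies

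$$\sum_{i,j,s}w(s)\,p_{ijs}\,x_{ijs}\le C.\tag{5}$$

We call (5) an *aggregate constraint*. The choice $w(s)=s/k$ gives (3). The 3.75-approximation algorithm of [7] uses $w(s)=6s/(7k)$, increased by $1/7$ when $s>k/2$.

**Rigid instances.** Once machines and allocations have been chosen, we have a *rigid instance*. Each job $j$ now has a machine, a *length* $p_j>0$ and a *size* $r_j\in[0,1]$, which is its allocation divided by $k$. Its *area* is $r_jp_j$, and it is *big* if $r_j>1/2$. For $A,L>0$, an *$(A,L)$-instance* is a rigid instance with total area at most $A$ and machine loads at most $L$.

Jobs occupy half-open time intervals. The *usage* of a schedule at time $t$ is the total size of the jobs in process, and it must not exceed 1.

## 4. The scheduling procedure

**Theorem 1.** *Every $(A,L)$-instance has a schedule of makespan at most*

$$\max\{A+L,\;2A+L/2\},$$

*and such a schedule can be computed in polynomial time.*

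We begin with a version of list scheduling. A *block* is a set of jobs of one machine, processed without idle time in order of non-increasing size. Its *profile* $f(t)$ is the size of the job in process $t$ time units after the block starts, and is 0 after the block ends. Profiles are non-increasing.

> **Algorithm FILL:** We are given a threshold $\varphi\in(0,1)$, a time $\sigma_0$, and a partial schedule whose usage $g$, the *background*, is non-increasing and at most 1 on $[\sigma_0,\infty)$. We are also given a list of blocks on distinct free machines, with profiles $f_1,\dots,f_q\le1-\varphi$. For $l=1,\dots,q+1$, let
> $$\sigma_l=\min\Big\{t\ge\sigma_{l-1} : g(t)+\sum_{h=1}^{l-1}f_h(t-\sigma_h)\le\varphi\Big\}.$$
> Start block $l$ at time $\sigma_l$ for $l\le q$, and put $\tau=\sigma_{q+1}$.
>
> There may in addition be *late blocks*. Each has a release date and a profile of at most $1-\varphi$. From time $\tau$ on, whenever the usage is at most $\varphi$ and a released late block is waiting, start one such block.

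**Lemma 2.** *Algorithm FILL has the following properties.*

*(a) The usage is at most 1 from time $\sigma_0$ on.*

*(b) The usage exceeds $\varphi$ on $[\sigma_0,\tau)$, and at every later time at which a released late block is kept waiting. If there are no late blocks, the usage is at most $\varphi$ from time $\tau$ on.*

*(c) Suppose that the same list is scheduled from a time $\sigma_0'\ge\sigma_0$, with a background $g'$ such that $g'\ge g$ on $[\sigma_0',\infty)$. Then $\sigma'_l\ge\sigma_l$ for $l=1,\dots,q+1$.*

*Proof.* The usage increases only when a block starts. It then rises from at most $\varphi$ by at most $1-\varphi$. This gives (a), and (b) follows from the starting rule.

For (c) we use induction on $l$. At the time $t=\sigma_l'\ge\sigma_{l-1}$ we have

$$g(t)+\sum_{h<l}f_h(t-\sigma_h)\;\le\; g'(t)+\sum_{h<l}f_h(t-\sigma'_h)\;\le\;\varphi,$$

because the profiles are non-increasing. Hence $\sigma_l\le t$. □

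The next lemma covers the range $L\ge2A$. Its additional claim about a prescribed job is needed for the other range.

**Lemma 3.** *If $L\ge2A$, every $(A,L)$-instance has a schedule of makespan at most $A+L$. Moreover, one may prescribe a big job $z$ that starts at time 0.*

*Proof.* For this proof only, we allow sizes above 1. We call a schedule feasible if, at every time, either the usage is at most 1 or only one job is in process. When all sizes are at most 1, this is the original condition. We use induction on the number of jobs of positive size.

*Case 1: some job $j$ has size above 1.* Then $p_j<A$, and the other jobs form an $(A-p_j,L)$-instance. By induction they can be scheduled in time $A-p_j+L$. We process $j$ alone, before this schedule if $j=z$ and after it otherwise.

*Case 2: all sizes are at most 1, and on some machine the set $U$ of jobs of positive size, other than $z$, has total length at least $A$.* Let $\rho$ be the smallest size in $U$. If $\rho=1$, then $U$ accounts for the whole area. All other jobs then have size 0, no job is prescribed, and every machine can work without pause from time 0.

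So assume $\rho<1$. We reserve the share $\rho$ of the resource for $U$ and rescale the remainder. That is, we define new sizes

$$r'_j=\frac{r_j-\rho}{1-\rho}\quad(j\in U),\qquad r'_j=\frac{r_j}{1-\rho}\quad(j\notin U).$$

The new area is at most $(A-\rho A)/(1-\rho)=A$. Job $z$ is still big, and fewer jobs have positive size. By induction there is a schedule as required for the new sizes.

This schedule is also feasible for the old sizes. At most one job of $U$ is in process at a time. So whenever the new usage is at most 1, the old usage is at most $(1-\rho)+\rho=1$.

*Case 3: neither of the previous cases applies.* Let $a_i$ be the area of the jobs on machine $i$, and write $a(N)=\sum_{i\in N}a_i$. Go through the machines in order of non-increasing $a_i$. Add each to the one of two groups $N_1,N_2$ that currently has the smaller area. The last machine of a group is its smallest, and before its arrival the group had area at most $A/2$. Therefore

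$$a(N_l)-a_i\le A/2\qquad(i\in N_l,\ l=1,2).\tag{6}$$

If $z$ is prescribed, we name the groups so that its machine is in $N_1$.

We first schedule each group $N_l$ by itself. Its big jobs run one after another from time 0, beginning with $z$ if $z$ is among them. The other jobs of each machine form a block. When the big jobs are finished, these blocks are scheduled by FILL with $\varphi=1/2$ and zero background.

Let $u_l$ be the usage of this schedule, and let $\tau_l$ be the time $\tau$ of FILL. Then $u_l(t)>1/2$ precisely for $t\in[0,\tau_l)$. Consequently

$$\tau_1+\tau_2\le2A.\tag{7}$$

Before it finishes, a machine $i\in N_l$ is idle only at times in $[0,\tau_l)$. At those times the other machines of the group use more than $1/2$. By (6), its idle time is at most $A$, so it finishes by time $H=A+L$.

Furthermore, the big jobs end by $\tau_l$ and every block starts by $\tau_l$. Since Case 2 does not apply, the jobs of positive size in a block have total length less than $A$, and they come first. Thus

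$$u_l(t)=0\qquad\text{for }t\ge\tau_l+A.\tag{8}$$

Now reflect the schedule of $N_2$ within $[0,H]$, and run it together with the schedule of $N_1$. Apart from finitely many times $t$, the combined usage is $u_1(t)+u_2(H-t)$. Suppose that this sum exceeds 1. Then both terms are positive, and one of them exceeds $1/2$. By (8) and (7),

$$H=t+(H-t)<\tau_1+\tau_2+A\le3A\le A+L,$$

a contradiction. □

We turn to the range $L\le2A$, at first without big jobs. Here and in Section 6, we add jobs of size 0 so that every machine has load exactly $L$. We write $f_i$ for the profile of the block that consists of all jobs of machine $i$.

To *split machine $i$ at position* $t\in[0,L)$ means to cut this block just before the job that is in process $t$ time units after its start. The first part is the *head*, and the second part is the *tail*. The head has some length $h_i\le t$ and may be empty. The tail begins with a job of size $f_i(t)$ and of length greater than $t-h_i$.

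**Lemma 4.** *If $L\le2A$, every $(A,L)$-instance without big jobs has a schedule of makespan at most $2A+L/2$.*

*Proof.* Put $W=2A-L/2$. Then $W\ge L/2$, and the desired makespan is $W+L$. Define heads and tails by splitting at position $L/2$, and let $y_i=f_i(L/2)$.

For $q\in\{0,\dots,m\}$, consider the following partial schedule $P_q$. The tails of machines $q+1,\dots,m$ all start at time 0. With these tails as background, machines $1,\dots,q$ are scheduled as whole blocks, in this order, by FILL with $\varphi=1/2$ and $\sigma_0=0$. This requires

$$y_{q+1}+\dots+y_m\le1.\tag{9}$$

We begin with $q=m$. As long as $q\ge1$ and machine $q$ starts after time $W$ in $P_q$, we decrease $q$ by one.

We claim that (9) is preserved. Suppose that machine $q$ starts after $W$ in $P_q$. The following portions of the area are disjoint.

- The work done during $[L/2,W)$ has area at least $(W-L/2)/2=A-L/2$, by Lemma 2(b).
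- For each $i>q$, the head of machine $i$ and the first $L/2-h_i$ time units of its tail together have area at least $y_iL/2$.
- The jobs of machine $q$ have area at least $y_qL/2$.

Hence $A\ge A-L/2+(y_q+\dots+y_m)L/2$. This is (9) for $q-1$.

Note also that $P_{q-1}$ schedules machines $1,\dots,q-1$ against a background at least as large as that of $P_q$. By Lemma 2(c), its time $\tau$ is at least the starting time of machine $q$ in $P_q$. So $\tau>W$ in $P_{q-1}$.

Now let $q$ be the final value. Machines $1,\dots,q$ start by time $W$ and finish by time $W+L$. If $q=m$ we are done. Otherwise $\tau>W$, and we add the nonempty heads of the machines $i>q$ as late blocks. The head of machine $i$ is released at time $L-h_i$, when its tail ends.

Suppose that this head starts after time $W+L-h_i$. By Lemma 2(b), the usage exceeds $1/2$ on

$$[0,W)\;\cup\;[L-h_i,\;W+L-h_i).$$

This set has measure $W+\min\{W,L-h_i\}\ge W+L/2=2A$. The total area would then exceed $A$. So every head finishes by time $W+L$. □

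*Proof (of Theorem 1).* If $L\ge2A$, apply Lemma 3. Otherwise let $D=2A-L>0$, and let $B$ be the total length of the big jobs.

If $B\le D$, process the big jobs first, one at a time. The other jobs form an $(A-B/2,L)$-instance, and $A-B/2\ge L/2$. By Lemma 4 the makespan is at most

$$B+2(A-B/2)+L/2=2A+L/2.$$

If $B>D$, process big jobs one at a time during $[0,D)$. Let $z$ be the unprocessed part of the big job whose turn it is at time $D$. The remaining work, with $z$ regarded as a job, has area at most $A-D/2=L/2$. Lemma 3 schedules it in time $3L/2$, beginning with $z$. We append this schedule at time $D$. No job is interrupted, and the makespan is at most $D+3L/2=2A+L/2$.

Lemma 3 makes at most $n$ reductions, and Lemma 4 calls FILL $O(m)$ times. The rescaling in Case 2 only subtracts an integer from $k$ and from some allocations, so the numbers do not grow. The running time is therefore polynomial. □

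## 5. Approximation algorithms

**Theorem 2.** *For unrelated machines with resource dependent processing times, a schedule of makespan at most $3C^{\mathrm{LP}}$ can be computed in polynomial time. Moreover, $C^{\mathrm{OPT}}\le\frac52C^{\mathrm{IP}}$.*

*Proof.* Lemma 1 yields a $(C^{\mathrm{LP}},2C^{\mathrm{LP}})$-instance. An integer solution of (1)–(4) for $C=C^{\mathrm{IP}}$ is a $(C^{\mathrm{IP}},C^{\mathrm{IP}})$-instance. Apply Theorem 1 to each. □

For identical and for dedicated machines, the integer program can be solved almost exactly. Approximate solutions of such relaxations also underlie [8,12]. We include a proof, which uses the standard technique of Hochbaum and Shmoys [9].

**Lemma 5.** *Let the machines be identical or dedicated, and fix $\varepsilon>0$. In polynomial time, one can find an integer $C\le C^{\mathrm{IP}}$ and choose machines and allocations that form a $(C,(1+\varepsilon)C)$-instance.*

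*Proof.* By binary search, it suffices to give a procedure that succeeds for every $C\ge C^{\mathrm{IP}}$. We discard all allocations with processing time above $C$.

For dedicated machines, round the processing times down to multiples of $\varepsilon C/n$. On each machine, dynamic programming finds allocations of minimum consumption among those with rounded load at most $C$. The true loads are at most $(1+\varepsilon)C$. If $C\ge C^{\mathrm{IP}}$, the total consumption is at most $kC$. Here and below, consumption is computed from the unrounded times.

For identical machines, choose $\delta\le\varepsilon/3$ with $1/\delta$ integral. Call a processing time *long* if it exceeds $\delta C$, and *short* otherwise. Round long times down to multiples of $\delta^2C$, and short times down to multiples of $\delta C/n$.

The *signature* of a choice of allocations records the number of long jobs of each rounded length and the total rounded length of the short jobs. There are polynomially many signatures. Dynamic programming over the jobs finds the minimum consumption for each of them.

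Call a signature admissible if its total rounded length is at most $mC$ and its rounded long jobs can be packed on $m$ machines of capacity $C$. This can be tested in polynomial time, since there are only constantly many rounded long lengths. If $C\ge C^{\mathrm{IP}}$, some admissible signature has consumption at most $kC$.

Pack the long jobs of this signature. Each machine receives at most $1/\delta$ of them, so its true load is at most $(1+\delta)C$. The true total length of all jobs is at most $m(1+2\delta)C$. Adding each short job to a least loaded machine therefore keeps all loads within $(1+3\delta)C$. □

Together with Theorem 1, this gives the following.

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a $(5/2+\varepsilon)$-approximation algorithm for identical and for dedicated parallel machines with resource dependent processing times.*

## 6. Jobs that use at most a third of the resource

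If the sizes are at most $1/3$, the bound that Steinberg's theorem gives for one job per machine holds for any number of jobs per machine. The proof resembles that of Lemma 4. The new feature is that the position at which a machine is split depends on when its tail can start.

**Theorem 4.** *Every $(A,L)$-instance with all sizes at most $1/3$ has a schedule of makespan at most $A+\max\{A,L\}$, and such a schedule can be computed in polynomial time.*

*Proof.* By increasing $L$ if necessary, we may assume $L\ge A$. As before, all loads are padded to exactly $L$.

*Placing the tails.* Let the time $t$ increase from 0, and let $u$ be the usage of the tails started so far. Whenever a machine $i$ that has not yet started satisfies $u(t)+f_i(t)\le1$, split it at position $t$ and start its tail at once. Denote this time by $t_i$. Only time 0 and the polynomially many jumps of $u$ and of the $f_i$ have to be inspected. By construction,

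$$u(t)>1-f_i(t)\ge2/3\qquad\text{for }t<t_i.\tag{10}$$

Every machine has $t_i<A$. Otherwise, integrating $u+f_i>1$ over $[0,A)$ would give an area above $A$. Number the machines in the order in which their tails were started, and put $t_0=0$.

*Choosing the machines that stay split.* For $q\in\{0,\dots,m\}$, define a partial schedule $P_q$ as follows. The tails of machines $1,\dots,q$ remain where they were placed. With these tails as background, machines $m,m-1,\dots,q+1$ are scheduled as whole blocks, in this order, by FILL with $\varphi=2/3$ and $\sigma_0=t_q$. Let $\tau(q)$ be the resulting time $\tau$. By (10) and Lemma 2(b), the usage of $P_q$ exceeds $2/3$ on $[0,\tau(q))$.

Compared with $P_q$, the call of FILL in $P_{q-1}$ begins no later and has no more background. Its list has machine $q$ appended. By Lemma 2(c), all whole blocks in $P_{q-1}$ start by time $\tau(q)$.

Begin with $q=m$, and decrease $q$ as long as $q\ge1$ and $\tau(q)\le A$. For the final $q$, all whole blocks start by time $A$ and finish by time $A+L$. If $q=0$ we are done. Otherwise $\tau(q)>A$.

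*Placing the heads.* The tail of a machine $i\le q$ ends at time $e_i=t_i+L-h_i$, and $A\le L\le e_i\le A+L$. We add its head, if nonempty, as a late block with release date $e_i$. It remains to show that this head starts by time $A+L-h_i=e_i+A-t_i$.

Suppose that it does not. Let $a$ be the area of the head. Let $y\le1/3$ and $p$ be the size and the length of the first job of the tail, so that $h_i+p>t_i$. The following portions of the area are disjoint.

- The head has area $a$.
- By (10), the work done during $[0,t_i)$ has area at least $t_i-a-y(t_i-h_i)$.
- The work done during $[t_i,A)$ and $[e_i,e_i+A-t_i)$ has area greater than $\frac43(A-t_i)$.
- The part of the first job of the tail that is done during $[A,e_i)$ has area at least $y(t_i+p-A)$. This also holds if the expression is negative.

The total area therefore exceeds

$$t_i+\tfrac43(A-t_i)-y(A-h_i-p)\;\ge\;t_i+\big(\tfrac43-y\big)(A-t_i)\;\ge\;A,$$

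a contradiction. □

**Corollary 1.** *If all breakpoints are at most $k/3$, then $C^{\mathrm{OPT}}\le2C^{\mathrm{IP}}$.*

## 7. Lower bounds

**Lower bound for rigid instances.** Let $\delta>0$ be small. If $A\le L$, take one job of size $\delta$ and length $L$ and, on another machine, one job of size 1 and length $A-\delta L$. These jobs cannot overlap, so the makespan is at least $A+L-\delta L$.

If $A>L$, take jobs of size $1/2+\delta$ and length at most $L$, each on its own machine, with total area $A$. No two of them overlap, so the makespan is at least $2A/(1+2\delta)$.

**Observation 1.** *No bound below $A+\max\{A,L\}$ is valid for all $(A,L)$-instances. Hence Theorem 1 is best possible for $L\ge2A$, and it is within a factor $5/4$ of best possible for all $A$ and $L$.*

**Lower bounds for the relaxations.** A dual feasible function satisfies $w(1)\le1/k$ and $w(k)\le1$. So a solution of (3) that uses only the allocations 1 and $k$ satisfies *every* aggregate constraint. The first two examples have such solutions. The first adds one job to the usual gap instance for $R||C_{\max}$.

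**Example 1.** *There are $m$ identical machines and $k=m(m+1)$ units. Each of $m+1$ jobs takes time $m$ if $s\ge1$. One further job takes time $m$ if $s=k$. All other processing times are $3m$.*

Spread every job evenly over the machines, with allocation 1 or $k$, respectively. Each load is $m+2$, and the total consumption is $m(m+1)+km=k(m+1)$. Thus $C^{\mathrm{LP}}\le m+2$.

In a schedule shorter than $3m$, every job would have to take time $m$. The last job then overlaps no other job, and two of the other jobs share a machine. These three jobs already need time $3m$. Hence $C^{\mathrm{OPT}}\ge3m$.

**Example 2.** *There are two machines and two jobs. The first job takes time $k$ if $s\ge1$, and the second takes time $k$ if $s=k$. All other processing times are $2k$.*

With one job per machine we get $C^{\mathrm{IP}}\le k+1$. The jobs cannot overlap if both take time $k$, so $C^{\mathrm{OPT}}=2k$.

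**Example 3.** *There are four machines, four jobs and $k=4q-1$ units, where $q\ge1$. Each job takes time $k$ if $s\ge q$, and time $2k$ otherwise.*

All breakpoints are at most $k/3$, and $C^{\mathrm{IP}}\le k+1$. In a schedule shorter than $2k$, all four jobs would be in process at its midpoint and would use $4q>k$ units. So $C^{\mathrm{OPT}}=2k$.

Examples 2 and 3 apply to identical and to dedicated machines. Combining the examples with Theorem 2 and Corollary 1 gives the gaps.

**Theorem 5.** *The relaxation (1)–(4) has the following gaps.*

*(a) For unrelated and for identical machines, the LP gap is exactly 3. It remains exactly 3 if any family of aggregate constraints (5) is added.*

*(b) For unrelated, identical and dedicated machines, the IP gap lies between 2 and $5/2$. This also holds if any family of aggregate constraints is added.*

*(c) For each of these three machine models, the IP gap is exactly 2 on instances whose breakpoints are all at most $k/3$.*

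In particular, the modified linear program behind the guarantee of 3.75 in [7] has gap at least 3. In the worst case, it is no stronger than the one with the plain budget constraint.

## 8. Concluding remarks

An analysis that compares a schedule with the linear program (1)–(4) can reach the factor 3 and cannot go below it, whichever aggregate constraints are added. Example 1 indicates what is missing from these relaxations. Time during which one job holds the whole resource is lost to every machine whose jobs need some of it, and neither (2) nor (5) expresses this.

We have not determined the worst-case makespan of general $(A,L)$-instances with $L<2A$. We conjecture that it is $A+\max\{A,L\}$, so that the size restriction in Theorem 4 can be dropped. This would make the IP gap exactly 2 for all instances. By Lemma 5, a polynomial time construction would also give $(2+\varepsilon)$-approximation algorithms for identical and for dedicated machines.
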